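# An order-optimal convex gradient penalty for image denoising from few Poisson counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poisson images are often restored by minimizing the Kullback–Leibler divergence plus a convex potential of the discrete gradient, such as the total variation or its hypersurface smoothing. We ask which potential is best when there are fewer photons than pixels. We consider denoising on a large periodic square grid of $n$ pixels, for objects with values in $[\lambda,2\lambda]$ and total variation at most $2\lambda\sqrt n$. The photon budget $F=\lambda n$ satisfies $1\le F\le n^{1-\gamma}$ for a fixed $\gamma>0$. Among all convex potentials with the symmetries of the square, the least worst-case relative mean square error has exact order $\min\{F^{-2/5},\sqrt n/F\}$. This order is attained by the anisotropic total variation with an upper bound on the gradient, tuned from $\lambda$ and $n$. The hypersurface model has error at least of order $\min\{F^{-1/3},\sqrt n/F\}$, however its two parameters are chosen. Finally, on dyadic grids with $F\le n^{5/6}$, binning the data first gives the order $F^{-1/2+\alpha}$ for every small $\alpha>0$, which no such potential reaches on the original grid.

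## 1. Introduction

In photon-limited imaging, the datum $g_k$ at pixel $k$ is a Poisson random variable whose mean is the intensity of the object. On a grid of $n=N^2$ pixels, a standard denoised image is a solution of

$$\min_{x\ge0}\ \sum_k\Big\{g_k\ln\frac{g_k}{x_k}+x_k-g_k\Big\}+\sum_k\varphi(A_kx),\tag{1}$$

where $A_kx\in\mathbb R^2$ is the forward difference gradient and $\varphi$ is a convex potential. The most common choice is

$$\varphi(s)=\beta\big(\sqrt{\|s\|^2+\delta^2}-\delta\big).\tag{2}$$

For $\delta=0$ this gives the total variation model, KL-TV [2, 3]. For $\delta>0$ it gives the hypersurface model, KL-HS [4, 5].

Bonettini and Ruggiero [1] designed a method that solves both models, and used it to map the relative reconstruction error over the $(\beta,\delta)$ plane. In each of their tests the minimum lies at a positive $\delta$. Their maps explore a two-parameter family of potentials, on images with more than one photon per pixel on average. They suggest a wider question: how small can the error be made if the whole function $\varphi$ may be chosen, and does the family (2) contain a best choice?

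For Gaussian noise there is little to gain. On objects of bounded variation, total variation denoising is minimax up to logarithmic factors [6, 7]. For Gaussian noise with the variance of an image of $F$ photons, its relative mean square error is $F^{-1/2}$ up to such factors. The closest theory for Poisson data that we know is [8]. It bounds the error of the likelihood with a penalty on the logarithm of the intensity, and of least squares with a penalty on the intensity. Neither estimator is (1). Problem (1) is also used to estimate densities from scattered points [9], and a mode-by-mode low-dose analysis of Tikhonov regularization is given in [10]. We know of no earlier determination of the best potential in (1).

The aim of this paper is to answer the question when photons are scarce. For the class of objects defined in Section 2, and for $1\le F\le n^{1-\gamma}$ with $n$ large, we prove that the worst-case relative mean square error $\mathcal E(\varphi)$ satisfies

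$$\inf_\varphi\mathcal E(\varphi)\asymp\min\{F^{-2/5},\,N/F\}.\tag{3}$$

The infimum is over all convex potentials with the symmetries of the square, and no logarithmic factor is hidden. The order (3) is attained by the *capped total variation*

$$\varphi(s)=\begin{cases}\beta(|s_1|+|s_2|)&\text{if }\|s\|_\infty\le\lambda/\beta,\\+\infty&\text{otherwise,}\end{cases}\qquad\lambda=F/n.\tag{4}$$

Every potential (2) has error at least of order $\min\{F^{-1/3},N/F\}$. So, for $F\ll n^{5/6}$, no amount of smoothing at small gradients does as well as stiffening the total variation at large gradients.

The exponent $2/5$ has a simple heuristic explanation. Every convex potential has a length scale $m$, below which it erases details. This costs an error $m/N$. If $m\ll1/\lambda$, the potential cannot prevent each photon from raising a peak of relative height about $1/(\lambda m^2)$. The peaks lower the mean of the restored image by the same amount, which costs $(\lambda m^2)^{-2}$. The two costs balance at $F^{-2/5}$.

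Some ingredients have precedents. Peaks at isolated data, and their suppression by stiffer energies, are known in learning on graphs [11, 12]. Penalties that are linear near zero and stiffer far from it appear in regression [13]. Our proof of the upper bound uses an attribute opening from mathematical morphology [14], and binning is an established device for low counts [15].

In Section 2 we describe the setting and the primal–dual optimality conditions. The lower bounds are proved in Section 3. The model (4) is analysed in Section 4, and conclusions are drawn in Section 5.

## 2. Primal–dual formulation

The pixels are the points of $(\mathbb Z/N\mathbb Z)^2$, $N\ge2$, with the periodic $\ell_\infty$ distance. Two edges $e=(k,k')$ start at each pixel $k$, one horizontal and one vertical. The two differences $D_ex=x_{k'}-x_k$ form $A_kx$, and $A$ is the matrix with blocks $A_k$. We write

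$$\mathrm{TV}(x)=\sum_e|D_ex|,\qquad\langle x\rangle=\frac1n\sum_kx_k.$$

The object is $\lambda\rho$, where $\rho$ belongs to

$$\mathcal C=\{\rho\in\mathbb R^n:\ 1\le\rho\le2,\ \mathrm{TV}(\rho)\le2N\}.$$

The counts $g_k$ are independent Poisson variables with means $\lambda\rho_k$. Their expected total lies between $F=\lambda n$ and $2F$.

A potential $\varphi:\mathbb R^2\to[0,+\infty]$ is *admissible* if it is convex, lower semicontinuous, finite near the origin, zero at the origin, and invariant under sign changes and exchange of its arguments. It may depend on $N$ and $\lambda$, and it includes the regularization parameter. By coercivity, (1) has a solution $\hat x$. If there are several, our results hold for any selection. We define

$$\mathcal E(\varphi)=\sup_{\rho\in\mathcal C}\ \mathbb E\,\frac{\|\hat x-\lambda\rho\|^2}{\|\lambda\rho\|^2}.$$

It is convenient to set

$$u=\hat x/\lambda,\qquad p=g/\lambda,\qquad\phi(s)=\varphi(\lambda s)/\lambda,\qquad\varepsilon^2=\mathbb E\langle(u-\rho)^2\rangle.$$

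Then $u$ solves (1) with data $p$ and potential $\phi$, and $\mathcal E(\varphi)$ lies between $\frac14\sup_\rho\varepsilon^2$ and $\sup_\rho\varepsilon^2$. The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$. In Section 4 the constant may depend on $\gamma$.

The constant image $1$ is interior to the domain of every term, so the subdifferential sum rule applies. Hence there are a dual variable $y$, with $y_k\in\partial\phi(A_ku)$, and a multiplier $\nu\ge0$, with $\nu_ku_k=0$, such that

$$\sum_ey_eD_ew=\sum_k\Big(\frac{p_k}{u_k}-1+\nu_k\Big)w_k\qquad\forall w\in\mathbb R^n.\tag{5}$$

Here $y_e$ is the component of $y_k$ on the edge $e$. We have $u_k>0$ when $p_k>0$, and we set $p_k/u_k=0$ when $p_k=0$. Define

$$d_k=y_k^TA_ku\ \ge\ \phi(A_ku),\qquad\frac1m=\sup\{t\ge0:\phi(t,0)\le1\}.$$

We call $m\in[0,\infty)$ the *scale* of the potential.

**Lemma 2.1** *For every admissible potential the following hold.*

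i) *$y_eD_e\psi(u)\ge0$ for every edge $e$ and every nondecreasing function $\psi$.*

ii) *$\langle d\rangle=\langle p\rangle-\langle u\rangle$. In particular, $\langle u\rangle\le\langle p\rangle$ and $\mathbb E\langle d\rangle\le\varepsilon$.*

iii) *$\sum_kp_k/u_k\ge\#\{u>0\}\ge n-\sum_k(u_k-\rho_k)^2$.*

iv) *$|y_e|\le m(1+d_k)$ for both edges starting at $k$.*

v) *If $t=\|A_ku\|_\infty>1/m$, some edge starting at $k$ has $|D_eu|=t$ and $|y_e|\ge m/2$.*

*Proof.* We use the subgradient inequality

$$\phi(s)\ge\phi(A_ku)+y_k^Ts-d_k.\tag{6}$$

Taking for $s$ the vector $A_ku$ with one sign changed gives $y_eD_eu\ge0$, and i) follows.

Part ii) is (5) with $w=u$, together with $\mathbb Ep=\rho$. For iii), take for $w$ the indicator of $\{u>0\}$ and use i) and $\rho\ge1$.

For iv), take $s=(\pm t,0)$ or $(0,\pm t)$ in (6), with $t<1/m$. This gives $t|y_e|\le1+d_k$.

For v), by symmetry we may assume $A_ku=(t,t')$ with $0\le t'\le t$. Write $y_k=(y',y'')$. Taking $s=(t',t)$ in (6) gives $y'\ge y''$ if $t'<t$. If $t'=t$, we label the edges so that this holds. Then

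$$2y't\ge d_k\ge\phi(t,t')\ge\phi(t,0)\ge mt,$$

where the last two inequalities follow from convexity, symmetry and $t>1/m$. □

We impose only the constraint $x\ge0$. The stronger bound $\hat x_k\ge\min\{g_j:g_j>0\}$ at pixels with $g_k>0$, stated in [1, Lemma 3.3], can fail when some counts vanish. For a single photon at $k$ and the potential (2), part ii) gives $\sum_j\hat x_j<1$, hence $\hat x_k<1$.

## 3. Lower bounds on the reconstruction error

### 3.1. Arbitrary convex potentials

The first lemma measures the loss of detail. It needs no growth condition on $\phi$.

**Lemma 3.1** *There is an absolute constant $m_0$ such that, if $\min\{m,N\}\ge m_0$, then $\mathcal E(\varphi)\gtrsim\min\{1,m/N\}$.*

*Proof.* For a small absolute constant $c>0$, set

$$\ell=\lfloor c\min\{m,N\}\rfloor,\qquad h=\big\lfloor\sqrt{N/(4\ell)}\big\rfloor,\qquad S=2h\ell.$$

With $m_0=1/c$ we have $\ell,h\ge1$ and $\ell N/4\le S^2\le\ell N$. Divide an $S\times S$ square $\Omega$ into $2h$ vertical stripes of width $\ell$. Let $\rho$ take the values $1,2,1,2,\dots$ on them from left to right, and the value $1$ outside $\Omega$. Then $\mathrm{TV}(\rho)\le S^2/\ell+S\le2N$, so $\rho\in\mathcal C$.

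We show that $\varepsilon^2\gtrsim\ell/N$. We may assume $\varepsilon\le S/(4N)$, since otherwise this is clear.

Let $T=\min\{u,3\}$ and $\bar u=\min\{\max\{u,1\},2\}$. Let $a_k$ be the positive part of the horizontal forward difference of $\bar u$ at $k$. We claim that

$$\sum_{e\text{ starting at }k}y_eD_eT\ \ge\ \frac m2a_k-\frac12.\tag{7}$$

All terms on the left are nonnegative, so (7) holds if $a_k\le1/m$. Otherwise $u_k<2$ and $t=\|A_ku\|_\infty\ge a_k>1/m$. On the edge given by Lemma 2.1 v) we then have $|D_eT|\ge\min\{t,1\}\ge a_k$, and (7) follows.

Pair each pixel of a stripe where $\rho=1$ with the pixel $\ell$ places to its right. Sum the increments of $\bar u$ over all pairs. Each edge is used at most $\ell$ times, so

$$\ell\sum_\Omega a_k\ge\frac{S^2}2-\sum_\Omega|u_k-\rho_k|.$$

Since $\mathbb E\sum_\Omega|u_k-\rho_k|\le SN\varepsilon\le S^2/4$, we obtain

$$\mathbb E\sum_\Omega a_k\ge\frac{S^2}{4\ell}.\tag{8}$$

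Now let $\chi_k=(1-\mathrm{dist}(k,\Omega)/S)_+$. At most $9S^2$ pixels have $\chi_k\ne0$ or start an edge with $D_e\chi\ne0$. Take $w=\chi T$ in (5), and write $D_ew=\chi_kD_eT+T_{k'}D_e\chi$. Using $\nu_kT_k=0$, $T\le u$, (7) and Lemma 2.1 i), iv), we get

$$\frac m2\sum_\Omega a_k-\frac{S^2}2\le\sum_k\chi_kp_k+\frac{6m}S\big(9S^2+n\langle d\rangle\big).$$

Take expectations, use (8) and Lemma 2.1 ii), and multiply by $\ell/(mS^2)$:

$$\frac18\le19\frac\ell m+54\frac\ell S+\frac{6\ell n}{S^3}\,\varepsilon.$$

Since $\ell/m\le c$ and $\ell/S\le2\sqrt c$, the first two terms on the right add up to at most $1/16$ for small $c$. Therefore $\varepsilon\gtrsim S^3/(\ell n)\gtrsim\sqrt{\ell/N}$. □

The second lemma measures the loss of intensity caused by isolated photons.

**Lemma 3.2** *Let $c_0=1/200$. If $\lambda\le c_0^2$ and $m\le c_0/\lambda$, then $\mathcal E(\varphi)\gtrsim\min\{1,(\lambda m^2)^{-2}\}$.*

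*Proof.* Take $\rho\equiv1$ and let $Z=\{k:g_k>0\}$, so that $\mathbb E|Z|\le\lambda n$. Set

$$a=c_0\min\{\lambda^{-1/2},(\lambda m)^{-1}\}\ge1,\qquad\chi_k=(1-\mathrm{dist}(k,Z)/a)_+,$$

with $\chi=0$ if $Z$ is empty. At most $25a^2|Z|$ pixels have $\chi_k\ne0$ or start an edge with $D_e\chi\ne0$. Take $w=\chi$ in (5). Since $\chi=1$ on $Z$, Lemma 2.1 iii) and iv) give

$$n-\sum_k(u_k-1)^2-25a^2|Z|\ \le\ \sum_ey_eD_e\chi\ \le\ \frac{2m}a\big(25a^2|Z|+n\langle d\rangle\big).$$

Taking expectations,

$$1-\varepsilon^2\le25\lambda a^2+50\lambda ma+\frac{2m}a\varepsilon\le\frac13+\frac{2m}a\varepsilon.$$

Thus either $\varepsilon^2\ge1/3$, or $\varepsilon\ge a/(6m)\gtrsim\min\{1,(\lambda m^2)^{-1}\}$. □

**Theorem 1** *There is an absolute constant $\lambda_0>0$ such that, if $\lambda\le\lambda_0$ and $F\ge1$, every admissible potential satisfies*

$$\mathcal E(\varphi)\gtrsim\min\{F^{-2/5},N/F\}.$$

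*Proof.* For small $\lambda_0$ we have $N\ge\lambda^{-1/2}\ge m_0$ and $c_0/\lambda\ge\lambda^{-1/2}$.

If $m>c_0/\lambda$, Lemma 3.1 gives $\mathcal E(\varphi)\gtrsim\min\{1,N/F\}$.

Otherwise set $t=m\sqrt\lambda$, so that $m/N=t/\sqrt F$. If $t\le F^{1/10}$, Lemma 3.2 gives $\mathcal E(\varphi)\gtrsim F^{-2/5}$. If $t>F^{1/10}$, then $m\ge m_0$ and Lemma 3.1 gives the same bound. □

### 3.2. Application to the KL-TV and KL-HS models

The potentials (2) obey a stronger lower bound. Where they act as quadratic penalties, they leave fluctuations in flat regions.

**Theorem 2** *There is an absolute constant $\lambda_0>0$ such that, if $\lambda\le\lambda_0$ and $F\ge1$, then for all $\beta>0$ and $\delta\ge0$ the potential (2) satisfies*

$$\mathcal E(\varphi)\gtrsim\min\{F^{-1/3},N/F\}.$$

*Proof.* Set $\theta=\delta/\lambda$ and $\kappa=\beta/\theta\in(0,\infty]$. Since $\phi(t,0)\ge\frac13\min\{\beta t,\kappa t^2\}$, we have

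$$m\ge\tfrac13\min\{\beta,\sqrt\kappa\}.\tag{9}$$

We distinguish three cases.

*Case 1: $\beta\lambda\le1/10$.* Take $\rho\equiv1$. Since $|y_e|\le\beta$, (5) gives $p_k/u_k\le1+4\beta$ wherever $g_k>0$. By Lemma 2.1 iii), $\varepsilon^2\ge1-(1+4\beta)\lambda\ge1/2$.

*Case 2: $\beta\lambda>1/10$ and $\kappa\ge\min\{\beta^2,n\}$.* By (9), $m\gtrsim\min\{1/\lambda,N\}$. Lemma 3.1 then gives $\mathcal E(\varphi)\gtrsim\min\{1,N/F\}$.

*Case 3: $\kappa<\min\{\beta^2,n\}$.* Here $y_k=\beta A_ku/\sqrt{\|A_ku\|^2+\theta^2}$, so that

$$\|y_k\|^2\le\kappa d_k,\qquad\|y_k-\kappa A_ku\|\le\frac\kappa\beta d_k.\tag{10}$$

Take $\rho\equiv1$ and $\ell=\lceil\max\{\kappa,1/\lambda\}^{1/2}\rceil\le N$. Let $G$ be the convolution of two uniform probability kernels on $\ell\times\ell$ squares, and let $G^j$ be its translate by $j$. Then

$$0\le G\le\ell^{-2},\qquad\sum_kG_k^2\ge\frac1{4\ell^2},\qquad\mathrm{TV}(G)\le\frac4\ell,\qquad\sum_k|(A^TAG)_k|\le\frac8{\ell^2}.$$

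The variable $X_j=\sum_kG^j_k(p_k-1)$ satisfies $\mathbb EX_j^2\ge1/(4\lambda\ell^2)$. Because $\lambda\ell^2\ge1$, it also satisfies $\mathbb EX_j^4\le4/(\lambda\ell^2)^2$. By Hölder's inequality, $\mathbb E|X_j|\gtrsim(\lambda\ell^2)^{-1/2}$.

On the other hand, (5) with $w=G^ju$ gives

$$\begin{aligned}X_j={}&\sum_kG^j_k(u_k-1)+\sum_eG^j_{k'}\,y_eD_eu+\sum_e(u_k-1)\,y_eD_eG^j\\&+\sum_e(y_e-\kappa D_eu)D_eG^j+\kappa\sum_k(u_k-1)(A^TAG^j)_k.\end{aligned}$$

Take absolute values, average over $j$ and take expectations. By (10), Lemma 2.1 ii) and the Cauchy–Schwarz inequality,

$$(\lambda\ell^2)^{-1/2}\lesssim\varepsilon+\varepsilon+\frac{\sqrt\kappa}\ell\varepsilon^{3/2}+\frac\kappa{\beta\ell}\varepsilon+\frac\kappa{\ell^2}\varepsilon\lesssim\varepsilon+\varepsilon^{3/2}.$$

With $t=\sqrt{\lambda\kappa}$, this yields $\mathcal E(\varphi)\gtrsim\min\{1,t^{-2}\}$, which suffices if $t\le F^{1/6}$. If $t>F^{1/6}$, then (9) and Lemma 3.1 give $\mathcal E(\varphi)\gtrsim\sqrt\kappa/N=t/\sqrt F\ge F^{-1/3}$. □

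## 4. The capped total variation model

The potential (4) is admissible. Like the hypersurface potential in [1], it has a bilinear saddle-point form with additional dual variables. Indeed, its contribution on the edge $e$ is

$$\sup\Big\{y\,D_ex-\frac\lambda\beta t:\ t\ge0,\ |y|\le\beta+t\Big\}.$$

Its scale is $m=\beta$, and we write $m$ for $\beta$ in the proofs. The relation $y_k\in\partial\phi(A_ku)$ implies

$$|D_eu|\le\frac1m,\qquad|y_e|\ge m\ \text{ if }D_eu\ne0,\qquad|y_e|\le m+m\,y_eD_eu.\tag{11}$$

A direct energy comparison with the object would charge the photon peaks at first order in their height, whereas (3) requires the square of that height. We therefore remove the peaks from $u$ and test (5) with what remains.

### 4.1. Two preliminary lemmas

Fix an integer $R\ge0$ with $4R\le N$, and set $r=2R+1$. Let $B_j$ be the $r\times r$ square centred at $j$, and let $(Qx)_j$ be the mean of $x$ on $B_j$. Call a set of pixels *large* if it is connected through edges and has diameter at least $2R$. Define

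$$b_k=\max\{t:\ k\text{ belongs to a large subset of }\{u\ge t\}\},\qquad\zeta=u-b.$$

If $R=0$, then $b=u$.

**Lemma 4.1** *Let $u\ge0$ and $|D_eu|\le1/m$ for all $e$. Then:*

i) *$b\ge0$ and $0\le\zeta\le\eta$, where $\eta=2R/m$.*

ii) *Each of $D_eb$ and $D_e\zeta$ is zero or has the sign of $D_eu$.*

iii) *Every connected component of $\{\zeta>0\}$ has diameter less than $2R$.*

iv) *If $R\ge1$, then for every $j$,*

$$\frac1{r^2}\sum_{i\in B_j}(b_j-b_i)_+\le\frac1R\sum_{e\subset B_j}|D_eb|.$$

*Proof.* The whole grid is large, and so is a straight segment of $2R+1$ pixels starting at $k$. This gives i).

Adding a neighbouring pixel to a large set leaves it large. So, for adjacent pixels $i$ and $j$,

$$b_j\ge\min\{u_j,b_i\}.\tag{12}$$

Suppose $u_i\ge u_j$. Then (12), with $i$ and $j$ exchanged, gives $b_i\ge b_j$. By (12) itself, either $b_j=b_i$ or $\zeta_j=0$. In both cases $\zeta_i\ge\zeta_j$, which proves ii).

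If $\zeta_i>0$ and $\zeta_j>0$, (12) forces $b_i=b_j$. Thus $b$ equals a constant $t$ on a component of $\{\zeta>0\}$, and $u>t$ there. If the component were large, we would have $b>t$ on it. This proves iii).

For iv), fix $t\le b_j$ and let $U=\{b\ge t\}\cap B_j$. Let $P$ be the number of edges of $B_j$ with exactly one endpoint in $U$. The pixel $j$ lies in a large set on which $b\ge b_j$. Hence $U$ contains a path from $j$ to the boundary of $B_j$. Exchanging rows and columns if necessary, this path meets at least $R+1$ columns.

If no column of $B_j$ is contained in $U$, then $P\ge R+1$. If some column is contained in $U$, every row not contained in $U$ contributes to $P$, so $|B_j\setminus U|\le rP$. In both cases $|B_j\setminus U|/r^2\le P/R$. Integrating over $t\le b_j$ gives iv). □

**Lemma 4.2** *One can write $Q(p-\rho)=\langle p-\rho\rangle+A^Tz$, where each $z_e$ has the form $\sum_ja_j(p_j-\rho_j)$ with deterministic coefficients satisfying*

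$$\max_j|a_j|\le C_0/r,\qquad\sum_ja_j^2\le C_0\ln^2(2N/r),\tag{13}$$

*for an absolute constant $C_0$. Each entry of $X=R\,Q(p-\rho)$ has the same form.*

*Proof.* Let $q_0,\dots,q_I$ be the uniform probability kernels on nested squares of sides $r_i=\min\{2^ir,N\}$, ending with the whole grid. Here $q_0$ is the kernel of $Q$, and $I\le\log_2(2N/r)$.

The difference $q_{i-1}-q_i$ has zero sum, is supported in a square of side $r_i$, and is bounded by $4/r_i^2$. Subtract its row means in this square and take partial sums along the rows. Then take partial sums of the row means along the columns. This writes $q_{i-1}-q_i=A^Tf_i$, with $f_i$ supported on the edges of the square and $\|f_i\|_\infty\lesssim1/r_i$. In particular $\|f_i\|\lesssim1$.

The convolution of $\sum_if_i$ with $p-\rho$ is the required $z$. The claim for $X$ is immediate. □

### 4.2. Error analysis

**Theorem 3** *Let $0<\gamma\le1/6$. There is a constant $K=K(\gamma)\ge1$ with the following property. If $1\le F\le n^{1-\gamma}$, the potential (4) with*

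$$\beta=\begin{cases}NF^{-2/5}&\text{if }F\le n^{5/6},\\K/\lambda&\text{if }F>n^{5/6}\end{cases}$$

*satisfies $\mathcal E(\varphi)\le C(\gamma)\min\{F^{-2/5},N/F\}$.*

*Proof.* It suffices to prove $\varepsilon^2\lesssim m/N$ for every $\rho\in\mathcal C$. If $F\le n^{5/6}$, we have $\lambda m\le1$ and $\lambda m^2=F^{1/5}$, and we set $R=\lceil K/(\lambda m)\rceil$. Otherwise we set $R=0$. In both cases

$$\begin{gathered}\lambda rm\ge K,\qquad\lambda r^2\le9(K+1)^2F^{-\gamma},\qquad N/r\le F,\qquad m\ge1,\\F^{-1/2}\le m/N\le KF^{-2/5},\qquad\eta^2\le4(K+1)^2\,m/N.\end{gathered}\tag{14}$$

The constant $K$ is fixed in Step 4 and depends only on $\gamma$.

By (11) and Lemma 2.1 ii), $u\le\langle p\rangle+N/m$. This proves the claim when $F$ is bounded. We may therefore assume that $F$ exceeds any given constant depending on $\gamma$. In particular $m/N$, $R/m$ and $\eta$ are small.

*Step 1: a comparison image.* Let $v$ be the moving average of $\rho$ over squares of side $L=2\lceil5m\rceil+1$. Then

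$$1\le v\le2,\qquad|D_ev|\le\frac1{10m},\qquad\mathrm{TV}(v)\le2N,\qquad\sum_k(v_k-\rho_k)^2\lesssim mN.\tag{15}$$

The last bound follows from $|v-\rho|\le1$ and $\sum_k|v_k-\rho_k|\le L\,\mathrm{TV}(\rho)$.

Let $V_k$ be the maximum of $|D_ev|$ over the edges with an endpoint within distance $2R$ of $k$. Each $D_ev$ is an average of $L^2$ differences of $\rho$, and $R\le L$. Hence

$$\sum_kV_k\lesssim\mathrm{TV}(\rho)\lesssim N.\tag{16}$$

*Step 2: an energy inequality.* Let $\Phi(t)=t+t^2$. We use (5) with $w=\Phi(b)-\Phi(v)$.

We first bound the left side of (5). Set $J=\sum_ey_eD_eb$. By Lemma 4.1 ii) and (11), the products $y_eD_eb$ and $y_eD_e\zeta$ are nonnegative, and

$$\sum_ey_eD_e\Phi(b)\ge J\ge m\,\mathrm{TV}(b).$$

Let $\Gamma$ be a component of $\{\zeta>0\}$. Using (5) with the test image $\zeta1_\Gamma$ gives

$$\sum_{e\text{ touching }\Gamma}y_eD_e\zeta=\sum_{k\in\Gamma}\Big(\frac{p_k}{u_k}-1\Big)\zeta_k\le\sum_{k\in\Gamma}p_k.$$

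Together with Lemma 4.1 iii), this implies $\sum_e|D_ev|\,y_eD_e\zeta\le\sum_kp_kV_k$. Since $\Phi'\le5$ on $[1,2]$, (11) and (15) now give

$$\sum_ey_eD_e\Phi(v)\le5m\sum_e|D_ev|\,(1+y_eD_eb+y_eD_e\zeta)\le10mN+\frac J2+5m\sum_kp_kV_k.$$

Consequently

$$\sum_ey_eD_ew\ge\frac m2\mathrm{TV}(b)-10mN-5m\sum_kp_kV_k.\tag{17}$$

To bound the right side of (5), define for $t\ge0$ and $1\le s\le2$

$$W(t,s)=\frac{\Phi(t)-\Phi(s)}{\omega(t,s)},\qquad\omega(t,s)=\begin{cases}t&\text{if }t\ge s,\\\max\{t+\eta,1/2\}&\text{if }t<s.\end{cases}$$

Since $\eta\le1$, the function $W$ is nondecreasing in $t$ and Lipschitz in $(t,s)$, with an absolute constant. Moreover $W=\mu\,(t-s)$, where $\mu=(1+t+s)/\omega\in[1,10]$.

Write $W_k=W(b_k,v_k)$. From $b\le u\le b+\eta$ we get $p_kw_k/u_k\le p_kW_k$. Also $\nu_kw_k\le0$, because $b_k=0$ wherever $u_k=0$. So the right side of (5) is at most

$$\sum_k(p_k-\rho_k)W_k-\sum_k(w_k-\rho_kW_k).\tag{18}$$

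At each pixel,

$$w-\rho W=\mu\,(b-v)(\omega-\rho)\ge\tfrac14(b-v)^2-10(v-\rho)^2-10\eta^2.$$

If $\omega=b$ or $\omega=b+\eta$, this follows from Young's inequality. If $\omega=1/2$, it follows from $\rho-\omega\ge1/2\ge(v-b)/4>0$.

Combining (17) and (18), we obtain

$$\frac14\sum_k(b_k-v_k)^2+\frac m2\mathrm{TV}(b)\le\sum_k(p_k-\rho_k)W_k+\Xi_1,\tag{19}$$

where $\mathbb E\,\Xi_1\lesssim mN$ by (14)–(16).

*Step 3: the noise term.* Since $Q$ is symmetric,

$$\sum_k(p_k-\rho_k)W_k=p^T(W-QW)+\rho^T(QW-W)+W^TQ(p-\rho).\tag{20}$$

In this step $C$ denotes an absolute constant. The first two terms on the right vanish if $R=0$. For $R\ge1$, the monotonicity and Lipschitz continuity of $W$, with Lemma 4.1 iv), give

$$W_j-(QW)_j\le\frac CR\sum_{e\subset B_j}|D_eb|+CR\,V_j.$$

Multiply by $p_j\ge0$ and sum over $j$. For an edge $e=(k,k')$, the sum of $p_j$ over the squares $B_j$ containing $e$ is at most $r^2(Qp)_k$, and $R(Qp)_k\le2R+|X_k|$. Therefore

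$$p^T(W-QW)\le C\sum_e(R+|X_k|)\,|D_eb|+CR\sum_jp_jV_j.$$

The second term in (20) is at most $CR\,(\mathrm{TV}(b)+\mathrm{TV}(v))$. By Lemma 4.2 and $|W|\le10|b-v|$, the third is at most

$$C\sum_e|z_e|\,(|D_eb|+|D_ev|)+\frac18\sum_k(b_k-v_k)^2+Cn\langle p-\rho\rangle^2.$$

Note that $\mathbb E\,n\langle p-\rho\rangle^2\le2n/F\le2mN$. Thus, for an absolute constant $C_1$,

$$\sum_k(p_k-\rho_k)W_k\le C_1\sum_e(R+|X_k|+|z_e|)(|D_eb|+|D_ev|)+\frac18\sum_k(b_k-v_k)^2+\Xi_2,$$

with $\mathbb E\,\Xi_2\lesssim mN$.

Set $\tau=m/(8C_1)$. For large $F$ we have $R\le2\tau$, so

$$C_1(R+|X_k|+|z_e|)\le\frac m2+C_1\big[(|X_k|-\tau)_++(|z_e|-\tau)_+\big].$$

Insert these bounds in (19), and use $|D_eb|+|D_ev|\le2/m$ on the bracket. The terms containing $\mathrm{TV}(b)$ cancel, and we are left with

$$\frac18\sum_k(b_k-v_k)^2\le\Xi_1+\Xi_2+mN+\frac{2C_1}m\sum_e\big[(|X_k|-\tau)_++(|z_e|-\tau)_+\big].\tag{21}$$

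*Step 4: the tails.* Let $Y=\sum_ja_j(p_j-\rho_j)$, with coefficients satisfying (13), and set

$$\sigma=\frac\gamma{2C_0}\,\lambda r\ln F.$$

Then $\sigma|a_j|/\lambda\le\frac\gamma2\ln F$. We use the Poisson moment generating function and the inequality $e^t-1-t\le t^2e^{|t|}/2$. With (13) and (14), they give

$$\ln\mathbb Ee^{\pm\sigma Y}\le\frac{\sigma^2}\lambda F^{\gamma/2}\sum_ja_j^2\le C(K+1)^2F^{-\gamma/2}\ln^4F\le1$$

for large $F$.

Choose $K=\max\{1,16C_0C_1/\gamma\}$. This is legitimate because $C_0$ and $C_1$ are absolute. Since $\lambda rm\ge K$, we have $\sigma\tau\ge\ln F\ge1$, and therefore

$$\mathbb E(|Y|-\tau)_+\le\frac{e^{-\sigma\tau}}\sigma\,\mathbb E\big(e^{\sigma Y}+e^{-\sigma Y}\big)\lesssim\frac mF.$$

The last term of (21) thus has expectation $\lesssim n/F\le mN$. Hence $\mathbb E\langle(b-v)^2\rangle\lesssim m/N$.

Finally, $u-\rho=\zeta+(b-v)+(v-\rho)$. Lemma 4.1 i), (14) and (15) give $\varepsilon^2\lesssim m/N$. □

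Theorems 1 and 3 together prove (3) for $1\le F\le n^{1-\gamma}$, as soon as $n^{-\gamma}\le\lambda_0$.

### 4.3. Binning

The barrier $F^{-2/5}$ is a property of the model (1) on the original grid. The data themselves allow a smaller error.

**Corollary 1** *Let $N$ be a power of two, $1\le F\le n^{5/6}$ and $0<\alpha<1/10$. Let $N'$ be the least power of two with $N'\ge\max\{2,F^{1/2+\alpha}\}$. Sum the counts over squares of side $h=N/N'$, restore the resulting $N'\times N'$ image as in Theorem 3, and spread each restored value uniformly over its square. The worst-case relative mean square error over $\mathcal C$ is at most $C(\alpha)F^{-1/2+\alpha}$.*

*Proof.* We have $N'\le N$, because $F^{3/5}\le N$. The binned counts are independent Poisson variables with means $\lambda h^2\rho'$, where $\rho'$ is the image of the block averages of $\rho$. Since $1\le\rho'\le2$ and $\mathrm{TV}(\rho')\le\mathrm{TV}(\rho)/h\le2N'$, the image $\rho'$ belongs to the class $\mathcal C$ of the coarse grid.

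The photon budget is still $F$, and $F\le(N'^2)^{1-\gamma}$ with $\gamma=2\alpha/(1+2\alpha)$. By Theorem 3, the mean square error in estimating $\rho'$ is $\lesssim N'/F\lesssim F^{-1/2+\alpha}$. Replacing $\rho$ by its block averages adds a mean square error $\lesssim h\,\mathrm{TV}(\rho)/n\lesssim1/N'\le F^{-1/2}$. □

## 5. Conclusions

We have determined the best worst-case accuracy of Kullback–Leibler denoising with an admissible convex gradient potential, for objects of bounded variation that are bounded above and away from zero, and for $1\le F\le n^{1-\gamma}$ on large grids. For $F\le n^{5/6}$ the optimal order is $F^{-2/5}$, and it is attained by capping the gradient in the anisotropic total variation model. For $F\le n^{3/4}$, no choice of $(\beta,\delta)$ in the KL-TV or KL-HS model does better than $F^{-1/3}$. On dyadic grids, binning comes arbitrarily close to the exponent $1/2$ known for Gaussian noise.

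The results concern orders of magnitude. The constants have not been optimized, the parameters are chosen with knowledge of $\lambda$, and no numerical experiments are reported. Deblurring, three-dimensional images, objects with dark regions, and a choice of the parameters from the data remain open.
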